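\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[noadjust]{cite}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Sg}{\boldsymbol{\Sigma}}
\newcommand{\tht}{\boldsymbol{\theta}}
\newcommand{\zt}{\boldsymbol{\zeta}}
\newcommand{\Ps}{\boldsymbol{\Psi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{mydef}{Definition}

\begin{document}

\title{Sharp Guarantees for Greedy Sparse Sensing in Correlated Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
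\maketitle

\begin{abstract}
Choosing a few sensors with which to detect a known signal in correlated Gaussian noise amounts to maximizing a signal-to-noise ratio (SNR) set function that is not submodular. To justify greedy selection, Coutino, Chepuri and Leus bounded the $\epsilon$-submodularity constant of this function in terms of the condition number $\kappa$ of the noise covariance. In this work, we replace their bound by the optimal one, and we determine how the performance of the greedy algorithm depends on $\kappa$. Over matroid constraints of rank $K$, its worst-case approximation ratio is asymptotic to $\pi^2/((\sqrt{\kappa}-1)\log\log K)^2$, whereas the guarantees derived from weak submodularity decay as $K^{-1/2}$. The underlying upper and lower bounds are explicit and hold for all $K$ and $\kappa$. Under a cardinality constraint the decay with $K$ disappears. There we locate the worst-case ratio within a factor $17/16$ and show that it tends to one with $\kappa$.
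\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ensor} networks seldom operate all of their sensors at once. The total number of active sensors is limited by power and bandwidth, and there are often separate quotas for each site, modality or time slot. When the purpose of the network is to decide between two hypotheses, the active sensors should be those that make the hypotheses easiest to tell apart. This design problem is known as \emph{sparse sensing} for detection.

For independent noise it suffices to rank the sensors. For correlated noise the value of a sensor depends on which others are active, and it can increase as they are added, because they help to cancel its noise. The classical guarantees for greedy selection, which assume diminishing returns, then no longer apply. Greedy selection is nevertheless cheap and performs very well in experiments~\cite{CCL}. In this work, we ask how much it can lose when the noise covariance has condition number at most $\kappa$.

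\subsection{Prior Art}
Convex relaxations for this problem were developed in~\cite{CL}. Coutino, Chepuri and Leus~\cite{CCL} proposed submodular methods instead. Their main theorem bounds the constant $\epsilon$ for which the signal-to-noise ratio (SNR) is $\epsilon$-submodular. Together with~\cite{NWF,KSG}, it shows that $K$ greedy steps reach a fraction $1-1/e$ of the optimum, up to an additive loss $K\epsilon$.

The SNR has the same form as the $R^2$ objective of subset selection in regression. For that objective, Das and Kempe~\cite{DK11} proved the multiplicative guarantee $1-e^{-\gamma_{\rm s}}$. The submodularity ratio $\gamma_{\rm s}$ is at least the smallest $2K$-sparse eigenvalue of the correlation matrix, and hence at least $1/\kappa$. This guarantee extends to strongly concave objectives~\cite{EKDN} and is optimal for general weakly submodular functions in the oracle model~\cite{HFWK}. Its spectral form never exceeds $1-1/e$. Better factors are known for small curvature~\cite{Bian}, but the curvature of the SNR can equal one for any $\kappa>1$. Near-optimality is also known when all correlations are small compared with $1/K$~\cite{DK08} and, in the related problem of sparse recovery, for random signals~\cite{LT}.

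Separate quotas are modeled by matroids, an extension suggested in~\cite{CCL}. For submodular functions the greedy ratio on a matroid is $1/2$~\cite{FNW}. For weakly submodular functions, constant ratios are attained by randomized greedy selection~\cite{CFK} and, in regression, by local search~\cite{TW}. For the standard greedy algorithm on a matroid of rank $K\geq3$, Gatmiry and Gomez-Rodriguez~\cite{GG} obtained the ratio $0.4\gamma_{\rm s}^2/(\sqrt{\gamma_{\rm s}K}+1)$. This algorithm was recently revisited for general weakly submodular functions in~\cite{WF,ZFCQT}. The rank-dependent guarantee of~\cite{ZFCQT} is again of order $K^{-1/2}$.

\subsection{Overview and Main Contributions}
We keep the model of~\cite{CCL} and make no assumption on the signal. Our contributions are as follows.
\begin{itemize}
\item[--] For every covariance matrix, we find the exact worst-case $\epsilon$-submodularity constant relative to the SNR of the full network. It is at most $(\kappa-1)/(\kappa+1)$, while the bound of~\cite{CCL} is at least $4\kappa$ on the same scale.
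\item[--] Our main result determines the worst-case greedy ratio under matroid constraints, with its leading constant and uniformly in $K$ and $\kappa$. For fixed $\kappa$ it improves the order $K^{-1/2}$ to $(\log\log K)^{-2}$. This order is attained even when one sensor is to be chosen from each of $K$ pairs.
\item[--] Under a cardinality constraint, we prove a guarantee that is independent of $K$, tends to one as $\kappa\to1$, and always exceeds the $2K$-sparse eigenvalue guarantee of~\cite{DK11}. As a function of $\kappa$, it is tight within a factor $17/16$.
\item[--] For hypotheses with different covariances, we bound the $\epsilon$-submodularity constants of the three divergences used in~\cite{CCL} and carry both greedy guarantees over to the J-divergence.
\end{itemize}

\subsection{Outline and Notation}
Section~\ref{sec:prob} states the problem and Section~\ref{sec:pre} collects definitions. Sections~\ref{sec:means} and~\ref{sec:cov} treat hypotheses with equal and with different covariances. Section~\ref{sec:conc} concludes, and the proofs are in the appendices.

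Bold letters denote vectors and matrices, and calligraphic letters denote sets. A subscript $\cA$ selects a subvector or a principal submatrix. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $\log$ for the natural logarithm.

\section{Problem Statement}\label{sec:prob}
Let $\cV=\{1,\dots,M\}$, $M\geq2$, index the candidate sensors. The observations of a subset $\cA\subseteq\cV$ have the distribution
\begin{equation}\label{eq:model}
\mathcal{N}(\mb0,\Sg_\cA)\ \text{ under }\mathcal{H}_0,\qquad
\mathcal{N}(\tht_\cA,\Sg_\cA)\ \text{ under }\mathcal{H}_1,
\end{equation}
where $\tht$ and $\Sg\succ0$ are known. In both the Bayesian and the Neyman-Pearson setting, the optimal error probability is a decreasing function of the SNR
\begin{equation}
s(\cA)=\tht_\cA^T\Sg_\cA^{-1}\tht_\cA,\qquad s(\emptyset)=0 .
\end{equation}
Given a family $\cI$ of admissible subsets, the aim is to approach $\OPT=\max_{\cA\in\cI}s(\cA)$.

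The extreme eigenvalues of $\Sg$ are $\lambda_{\min}$ and $\lambda_{\max}$, and $\kappa$ denotes the condition number $\lambda_{\max}/\lambda_{\min}$ or any upper bound on it. We assume $\kappa>1$ and put
\begin{equation}
\alpha=1-1/\kappa,\qquad \eta=\sqrt\kappa-1 .
\end{equation}
Rescaling the output of a sensor does not change $s$, so every result may also be applied to the correlation matrix.

\section{Preliminaries}\label{sec:pre}
\subsection{Approximate Submodularity}
For a set function $f$, write $f(v\,|\,\cA)=f(\cA\cup\{v\})-f(\cA)$.
\begin{mydef}[$\epsilon$-Submodularity~\cite{KSG}]
The function $f$ is $\epsilon$-submodular if $\epsilon\geq\epsilon(f)$, where
\[
\epsilon(f)=\max\{f(v\,|\,\cB)-f(v\,|\,\cA):\ \cA\subseteq\cB\subset\cV,\ v\notin\cB\}.
\]
\end{mydef}
Thus $f$ is submodular exactly when $\epsilon(f)=0$, and $\epsilon(f+g)\leq\epsilon(f)+\epsilon(g)$.

\subsection{Constraints and Greedy Selection}
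\begin{mydef}[Matroids and $p$-Systems]
A nonempty family $\cI$ that is closed under taking subsets is a $p$-system if, within any subset of $\cV$, the sizes of the maximal members of $\cI$ differ by a factor of at most $p$. Its rank is the largest size of a member. A matroid is a $1$-system.
\end{mydef}
The cardinality constraint $|\cA|\leq K$ is a matroid. Quotas on disjoint groups of sensors form a partition matroid, and an intersection of $p$ matroids is a $p$-system.

\begin{algorithm}[t]
\caption{\textsc{Greedy Selection}}\label{al:greedy}
$\cG_0=\emptyset$, $t=1$\;
\While{some $i\notin\cG_{t-1}$ has $\cG_{t-1}\cup\{i\}\in\cI$}{
let $g_t$ be such an $i$ with the largest gain $s(i\,|\,\cG_{t-1})$\;
$\cG_t=\cG_{t-1}\cup\{g_t\}$, $t=t+1$\;}
\Return $\cG=\cG_{t-1}$\;
\end{algorithm}

We study Algorithm~\ref{al:greedy}, with ties broken arbitrarily. The \emph{residual} and the \emph{conditional variance} of a sensor $i\notin\cA$ are
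\[
\mb c_i(\cA)=\tht_i-\Sg_{i\cA}\Sg_\cA^{-1}\tht_\cA,\qquad
\mb V_i(\cA)=\Sg_{ii}-\Sg_{i\cA}\Sg_\cA^{-1}\Sg_{\cA i}.
\]
Block inversion gives
\begin{equation}\label{eq:gain}
s(i\,|\,\cA)=\mb c_i(\cA)^T\mb V_i(\cA)^{-1}\mb c_i(\cA)\geq\|\mb c_i(\cA)\|^2/\|\Sg_{ii}\| .
\end{equation}
We use block notation because Section~\ref{sec:cov} needs \emph{multichannel} sensors, each of which owns a block of coordinates of $\tht$. Unless stated otherwise, sensors are scalar.

\section{Observations with Uncommon Means}\label{sec:means}
\subsection{Exact $\epsilon$-Submodularity of the SNR}
Let $\beta\in(0,1)$, $a=\beta\lambda_{\min}$ and $\mb S=\Sg-a\mb I$. Theorem~2 of~\cite{CCL} states that
\begin{equation}\label{eq:old}
\epsilon(s)\leq4\|\mb S^{-1}\tht\|^2\left(a+\kappa\lambda_{\max}/\beta\right).
\end{equation}
The optimal bound involves the largest multiple correlation between the noise at one sensor and the noise at all the others,
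\[
\rho(\Sg)=\max_{v\in\cV}\Big(1-\frac{1}{[\Sg]_{v,v}[\Sg^{-1}]_{v,v}}\Big)^{1/2}.
\]

\begin{theorem}[Optimal $\epsilon$]\label{th:eps}
For all $\tht$ and $\Sg\succ0$,
\begin{equation}\label{eq:eps}
\epsilon(s)\leq\rho(\Sg)\,s(\cV)\leq\frac{\kappa-1}{\kappa+1}\,s(\cV).
\end{equation}
For every $\Sg$, some $\tht\neq\mb0$ attains equality in the first inequality. For every $\kappa$, some $\Sg$ attains equality in the second.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{ap:eps}.
\end{proof}

Since $\mb S\Sg^{-1}\mb S\preceq\lambda_{\max}\mb I$, we have $s(\cV)\leq\lambda_{\max}\|\mb S^{-1}\tht\|^2$, so the right-hand side of~\eqref{eq:old} is at least $4\kappa s(\cV)$. Theorem~\ref{th:eps} therefore improves~\eqref{eq:old} on every instance by a factor of at least $4\kappa(\kappa+1)/(\kappa-1)>23$. Unlike~\eqref{eq:old}, it vanishes for uncorrelated noise.

The theorem also shows the limits of the additive approach. On the extremal instances, the guarantee $(1-1/e)\OPT-K\epsilon(s)$ is negative as soon as $K\rho(\Sg)\geq1$. To go further, we analyze the algorithm directly.

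\subsection{Greedy Selection under Matroid Constraints}
Let $r_{\rm mat}(K,\kappa)$ be the infimum of $s(\cG)/\OPT$ over all instances with $\OPT>0$, condition number at most $\kappa$, and a matroid of rank $K$. It is governed by the quantity
\begin{equation}
\Lambda=\frac{\log(1+\alpha K)}{\alpha},
\end{equation}
which lies between $\log(1+K)$ and $\min\{K,\alpha^{-1}\log(1+K)\}$.

\begin{theorem}[Worst-Case Ratio on Matroids]\label{th:mat}
For all $K\geq1$ and $\kappa>1$,
\begin{equation}\label{eq:mat}
1+(\sqrt\kappa-1)\Big(\frac{\log\Lambda}{\pi}-1\Big)\ \leq\ \frac{1}{\sqrt{r_{\rm mat}(K,\kappa)}}\ \leq\ 1+(\sqrt\kappa-1)\Big(\frac{\log\Lambda}{\pi}+3.4\Big).
\end{equation}
The left inequality already holds for partition matroids that allow one sensor from each of $K$ pairs, and for any tie-breaking rule.
\end{theorem}
\begin{proof}
The right inequality is proved in Appendix~\ref{ap:up} and the left one in Appendix~\ref{ap:low}.
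\end{proof}

For fixed $\kappa$ we have $\log\Lambda=\log\log K+O(1)$, and hence
\begin{equation}
\lim_{K\to\infty}r_{\rm mat}(K,\kappa)\,(\log\log K)^2=\frac{\pi^2}{(\sqrt\kappa-1)^2}.
\end{equation}
No bound $\kappa>1$ on the condition number yields a constant ratio, but the decay with the rank is extremely slow. Because~\eqref{eq:mat} is uniform, $\kappa$ may also vary with $K$. As $K\to\infty$, the worst-case ratio tends to one if and only if $(\kappa-1)\log\log K\to0$.

The guarantee in Theorem~\ref{th:mat} is a consequence of the following more general bound.

\begin{prop}[Several Constraints]\label{pr:p}
For scalar or multichannel sensors and any $p$-system of rank $K$,
\[
\sqrt{\OPT}\leq\Big[\sqrt{p(2\kappa-1)}+\eta\Big(\frac{\log\Lambda}{\pi}+1.4\Big)\Big]\sqrt{s(\cG)} .
\]
\end{prop}
\begin{proof}
The proof is given in Appendix~\ref{ap:up}.
\end{proof}

The rank-dependent term does not involve $p$. As $\kappa\to1$, the bound reduces to the classical ratio $1/p$ for additive objectives~\cite{KH}.

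The proof writes the signal at the optimal sensors as a vector of residuals plus a triangular part of a matrix of norm at most $\eta$, applied to a vector of norm $\sqrt{s(\cG)}$. Triangular truncation with $J$ blocks can increase a norm by a factor of about $\pi^{-1}\log J$~\cite{KP,ACN}. Comparing each optimal sensor with its own greedy step would give $J=K$. We show that $O(\Lambda)$ comparison steps suffice.

\subsection{Greedy Selection under a Cardinality Constraint}
Now let $\cI=\{\cA:|\cA|\leq K\}$ with $K\leq M$, which is the constraint studied in~\cite{CCL}. Let $r_{\rm card}(\kappa)$ be the infimum of $s(\cG)/\OPT$ over all $K$ and all instances with $\OPT>0$ and condition number at most $\kappa$. Put
\[
\gamma=\frac{\lambda_{\min}}{\max_i\|\Sg_{ii}\|}\in[1/\kappa,1],\qquad
\chi=\frac{\kappa-1}{\kappa^2}\in(0,1/4].
\]

\begin{theorem}[Near-Optimality for Every Budget]\label{th:card}
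For scalar or multichannel sensors and every $K$,
\begin{equation}\label{eq:card}
s(\cG)\geq\frac{\gamma}{(1+\alpha\gamma/4)^2}\,\OPT .
\end{equation}
Moreover, for every $\kappa>1$,
\begin{equation}\label{eq:two}
\frac{1}{\kappa(1+\chi/4)^2}\leq r_{\rm card}(\kappa)<\frac{1}{\kappa(1+\chi/4)} .
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{ap:card}.
\end{proof}

To compare with~\cite{DK11}, delete all sensors outside $\cG$ and an optimal set. This preserves both the greedy run and the optimum. Applying~\eqref{eq:card} to the remaining correlation matrix makes $\gamma$ at least the smallest $2K$-sparse eigenvalue, and
\[
\frac{\gamma}{(1+\alpha\gamma/4)^2}\geq\frac{\gamma}{(1+\gamma/4)^2}=1-e^{-4\operatorname{artanh}(\gamma/4)}>1-e^{-\gamma}.
\]

\subsection{Numerical Values}
Table~\ref{tab} evaluates the bounds, with $\gamma_{\rm s}$ replaced by its lower bound $1/\kappa$ in the earlier results. The improvement is largest for well-conditioned noise, which is the regime that~\eqref{eq:old} was meant to address.

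\begin{table}[t]
\caption{Bounds on the worst-case greedy ratio, rounded to three decimals.}\label{tab}
\centering
\begin{tabular}{c|ccc|cc}
\hline
&\multicolumn{3}{c|}{Cardinality constraint}&\multicolumn{2}{c}{Matroid, $K=1000$}\\
$\kappa$&Guarantee~\cite{DK11}&Guarantee~\eqref{eq:two}&Upper limit~\eqref{eq:two}&Guarantee~\cite{GG}&Guarantee~\eqref{eq:mat}\\
\hline
1.01&0.628&0.985&0.988&0.012&0.951\\
1.1&0.597&0.873&0.891&0.011&0.665\\
1.5&0.487&0.598&0.632&0.007&0.258\\
2&0.393&0.443&0.471&0.004&0.133\\
\hline
\end{tabular}
\end{table}

\subsection{Why Does Greedy Selection Lose?}
In both worst-case constructions, the signal at a group of good sensors points in a direction of least noise, although each of these sensors is noisy on its own. Every greedy choice explains away part of that signal, so the good sensors never offer the largest gain. Under a cardinality constraint they remain candidates until the last step, which limits how much signal can be hidden in this way. Under a partition constraint each of them needs to be masked only until its quota is filled.

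These losses belong to the greedy rule and not to the selection problem. A set that maximizes $\|\tht_\cA\|^2$ over a matroid has ratio at least $1/\kappa$, since $\|\tht_\cA\|^2/\lambda_{\max}\leq s(\cA)\leq\|\tht_\cA\|^2/\lambda_{\min}$. This is the oblivious rule of~\cite{DK11}. Theorems~\ref{th:mat} and~\ref{th:card} show that greedy selection is strictly worse in the worst case for every $\kappa>1$. Keeping the better of the two solutions is an inexpensive safeguard.

\section{Observations with Uncommon Covariances}\label{sec:cov}
Suppose now that the covariance in~\eqref{eq:model} is $\Sg_h\succ0$ under $\mathcal{H}_h$, $h=0,1$, with $\tht$ arbitrary. Put $\Ps_h=\Sg_{1-h}+\tht\tht^T$ and
\[
q_h(\cA)=\tr(\Sg_{h,\cA}^{-1}\Ps_{h,\cA}),\qquad \ell_h(\cA)=\log\det\Sg_{h,\cA}.
\]
Let $\bar s$ and $\bar\ell$ be the SNR and the log-determinant for $\bar\Sg=(\Sg_0+\Sg_1)/2$. The Kullback-Leibler divergence, the J-divergence and the Bhattacharyya distance of a selection $\cA$ are
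\[
D_{\rm KL}=\tfrac12(q_0-|\cA|+\ell_0-\ell_1),\quad
D_{\rm J}=\tfrac12(q_0+q_1)-|\cA|,\quad
D_{\rm B}=\tfrac18\bar s+\tfrac12\bar\ell-\tfrac14(\ell_0+\ell_1).
\]
In~\cite{CCL} these criteria are handled by surrogates and local optimization. The following bounds concern the divergences themselves.

\begin{prop}[General Gaussian Hypotheses]\label{pr:cov}
Let $\rho_h=\rho(\Sg_h)$, and let $\omega_h$ be the difference between the extreme eigenvalues of $\Sg_h^{-1}\Ps_h$. Then
\begin{gather*}
\epsilon(D_{\rm KL})\leq\tfrac12\rho_0\omega_0-\tfrac12\log(1-\rho_1^2),\qquad
\epsilon(D_{\rm J})\leq\tfrac12(\rho_0\omega_0+\rho_1\omega_1),\\
\epsilon(D_{\rm B})\leq\tfrac18\rho(\bar\Sg)\bar s(\cV)-\tfrac14\log\big((1-\rho_0^2)(1-\rho_1^2)\big).
\end{gather*}
If both covariances have condition number at most $\kappa$ and Algorithm~\ref{al:greedy} is applied to $D_{\rm J}$ on a matroid of rank $K$, then
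\[
D_{\rm J}(\cG)\geq r\max_{\cA\in\cI}D_{\rm J}(\cA)-(1-r)K
\]
with $r=[1+\eta(\pi^{-1}\log\Lambda+3.4)]^{-2}$. Under a cardinality constraint one may take $r=\kappa^{-1}(1+\chi/4)^{-2}$.
\end{prop}
\begin{proof}
The proof is given in Appendix~\ref{ap:cov}.
\end{proof}

\section{Conclusions}\label{sec:conc}
We have found the optimal form of the $\epsilon$-submodularity theorem of~\cite{CCL} and described how greedy sensor selection depends on the conditioning of the noise. Under matroid constraints its worst-case ratio decays as $(\log\log K)^{-2}$, with an explicit leading constant. Under a cardinality constraint the ratio stays close to $1/\kappa$ or above it for every budget. The exact value of $r_{\rm card}(\kappa)$ within the interval~\eqref{eq:two} remains open, and we do not claim that the bounds of Proposition~\ref{pr:cov} are tight.

\appendices
\section{Proof of Theorem~\ref{th:eps}}\label{ap:eps}
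For later use we treat $q(\cA)=\tr(\Sg_\cA^{-1}\Ps_\cA)$ with any symmetric $\Ps$. Let $\mb x_i$ be the columns of $\mb X=\Sg^{1/2}$, let $\mb P_\cA$ be the orthogonal projection onto the span of $\{\mb x_i:i\in\cA\}$, and let $\mb W=\mb X^{-1}\Ps\mb X^{-1}$. Then $q(\cA)=\tr(\mb P_\cA\mb W)$.

Fix $\cA\subseteq\cB$ and $v\notin\cB$. The vector $(\mb I-\mb P_\cA)\mb x_v$ has squared norm $V_v(\cA)$. If $\mb e_\cA$ is its normalization, then $\mb P_{\cA\cup\{v\}}-\mb P_\cA=\mb e_\cA\mb e_\cA^T$. Since $(\mb I-\mb P_\cA)(\mb I-\mb P_\cB)=\mb I-\mb P_\cB$, the angle $\varphi$ between $\mb e_\cA$ and $\mb e_\cB$ satisfies
\begin{equation}\label{eq:angle}
\cos^2\varphi=\frac{V_v(\cB)}{V_v(\cA)}\geq\frac{V_v(\cV\setminus\{v\})}{V_v(\emptyset)}=\frac1{[\Sg]_{v,v}[\Sg^{-1}]_{v,v}}\geq1-\rho(\Sg)^2 .
\end{equation}
The symmetric matrix $\mb e_\cB\mb e_\cB^T-\mb e_\cA\mb e_\cA^T$ has rank at most two, trace zero and squared Frobenius norm $2\sin^2\varphi$. It therefore equals $\sin\varphi\,(\mb u_+\mb u_+^T-\mb u_-\mb u_-^T)$ for orthonormal vectors $\mb u_\pm$. Hence
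\begin{equation}\label{eq:trace}
q(v\,|\,\cB)-q(v\,|\,\cA)=\sin\varphi\,(\mb u_+^T\mb W\mb u_+-\mb u_-^T\mb W\mb u_-)\leq\rho(\Sg)\,\omega,
\end{equation}
where $\omega$ is the difference between the extreme eigenvalues of $\mb W$, or equivalently of $\Sg^{-1}\Ps$.

For $\Ps=\tht\tht^T$ we have $q=s$ and $\omega=s(\cV)$, which gives the first inequality in~\eqref{eq:eps}. Equality holds if $v$ attains $\rho(\Sg)$, $\cA=\emptyset$, $\cB=\cV\setminus\{v\}$ and $\tht=\mb X\mb u_+$. The second inequality follows from the Kantorovich inequality~\cite{HJ}, which gives $[\Sg]_{v,v}[\Sg^{-1}]_{v,v}\leq(\kappa+1)^2/(4\kappa)$. It is an equality for two sensors with unit variances and correlation $(\kappa-1)/(\kappa+1)$.\qed

\section{Proof of Proposition~\ref{pr:p} and of the Guarantee in Theorem~\ref{th:mat}}\label{ap:up}
We need a block form of the known bound on triangular truncation~\cite{KP,ACN,Mathias}. A proof is included to fix the constants.

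\begin{lemma}\label{le:trunc}
Give each row and each column of a matrix $\mb E$ a label in $\{1,\dots,J\}$. Let $\tilde{\mb E}$ keep the entries whose row label exceeds their column label, and be zero elsewhere. Then $\|\tilde{\mb E}\|\leq(\pi^{-1}\log J+1.1)\|\mb E\|$.
\end{lemma}
\begin{proof}
For $J=1$ we have $\tilde{\mb E}=\mb0$, so let $J\geq2$. Define $\psi$ on the integers by $\psi(m)=1$ for $1\leq m\leq J$ and $\psi(m+J)=-\psi(m)$. For labels $j$ and $k$, the indicator of $j>k$ is $(1+\psi(j-k))/2$. With $x_l=(2l-1)\pi/(2J)$, discrete Fourier expansion gives
\[
\psi(m)=\sum_{l=1}^J\hat\psi_le^{2\mathrm{i}mx_l},\qquad
|\hat\psi_l|=\Big|\frac1J\sum_{m=1}^Je^{-2\mathrm{i}mx_l}\Big|=\frac1{J\sin x_l}.
\]
Multiplying the entries of $\mb E$ by $e^{2\mathrm{i}(j-k)x_l}$ amounts to multiplying $\mb E$ on both sides by diagonal unitary matrices. Thus $\|\tilde{\mb E}\|\leq\frac12(1+\sum_l|\hat\psi_l|)\|\mb E\|$. The terms $l=1$ and $l=J$ are each at most $1/\sqrt2$. By convexity of $1/\sin x$, the others sum to at most
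\[
\frac1\pi\int_{\pi/J}^{\pi-\pi/J}\frac{dx}{\sin x}=\frac2\pi\log\cot\frac\pi{2J}\leq\frac2\pi\log\frac{2J}\pi .
\]
Finally, $(1+\sqrt2)/2+\pi^{-1}\log(2/\pi)<1.1$.
\end{proof}

Scale the model so that $\mb I\preceq\Sg\preceq\kappa\mb I$. Let $\cO\in\cI$ be optimal, and let $n\leq K$ be the number of greedy steps.

\textbf{Factorization:} Order the sensors so that $g_1,\dots,g_n$ come first. Write $\Sg=\mb L\mb L^T$ with $\mb L$ lower triangular, and put $\mb y=\mb L^{-1}\tht$. The gain at step $t$ is $\|\mb y_t\|^2$, so $\|\mb y_\cG\|^2=s(\cG)$. For $i\notin\cG_{t-1}$ we have $\mb c_i(\cG_{t-1})=\tht_i-\sum_{\tau<t}\mb L_{i\tau}\mb y_\tau$.

Set $\mb E=\mb L-\sqrt\kappa\,\mb L^{-T}$. Its singular values are $|d-\sqrt\kappa/d|$, where $d\in[1,\sqrt\kappa]$ runs over the singular values of $\mb L$. Hence $\|\mb E\|\leq\eta$. As $\mb L^{-T}$ is upper triangular, $\mb E$ and $\mb L$ agree strictly below the diagonal. Therefore
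\begin{equation}\label{eq:chol}
\tht_i=\mb c_i(\cG_{t-1})+\sum_{\tau<t}\mb E_{i\tau}\mb y_\tau\qquad(i\notin\cG_{t-1}).
\end{equation}

\textbf{Deadlines:} Call $i$ \emph{available} at step $t$ if $i\notin\cG_{t-1}$ and $\cG_{t-1}\cup\{i\}\in\cI$. Each $i\in\cO$ is available exactly at the steps $1,\dots,d(i)$, for some $1\leq d(i)\leq n$. Let $\cO_t=\{i\in\cO:d(i)\leq t\}$. For an integer $t\leq n$, the set $\cG_t$ is a maximal member of $\cI$ inside $\cG_t\cup\cO_t$, and $\cO_t\in\cI$. As in~\cite{FNW,KH}, this gives
\begin{equation}\label{eq:dead}
|\cO_t|\leq pt .
\end{equation}
The inequality extends to all real $t\geq0$, since the deadlines are integers not exceeding $n$.

\textbf{Comparison steps:} The gains need not decrease, so we use their running minimum $m_t=\min_{\tau\leq t}\|\mb y_\tau\|^2$, with $m_{n+1}=0$. We sample it on a geometric grid, a device used by Birg\'e for decreasing densities~\cite{Birge}. Let $t_1=1$ and $t_{j+1}=\lfloor(1+\alpha)t_j\rfloor+1$, and let $J$ be the number of grid points not exceeding $n$. We have $t_{j+1}-t_j\geq\max\{1,\alpha t_j\}\geq(1+\alpha t_j)/2$, so $1+\alpha t_j\geq(1+\alpha/2)^j$ by induction. Since $\log(1+\alpha/2)\geq0.4\alpha$,
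\begin{equation}\label{eq:J}
J\leq2.5\Lambda .
\end{equation}

Let $\tau_j\leq t_j$ be the first step whose gain equals $m_{t_j}$. Then $1=\tau_1\leq\dots\leq\tau_J$. For $i\in\cO$, let $j(i)$ be the largest $j$ with $t_j\leq d(i)$, and put $\mb e_i=\mb c_i(\cG_{\tau_{j(i)}-1})$. Sensor $i$ is available at step $\tau_{j(i)}$. The greedy rule and~\eqref{eq:gain} thus give $\|\mb e_i\|^2\leq\kappa m_{t_{j(i)}}$.

We also have $d(i)\leq t_{j(i)+1}-1\leq(1+\alpha)t_{j(i)}$. By~\eqref{eq:dead}, at most $p(1+\alpha)T$ sensors of $\cO$ satisfy $t_{j(i)}\leq T$. Consequently,
\begin{align*}
\sum_{i\in\cO}m_{t_{j(i)}}&=\sum_{T=1}^n(m_T-m_{T+1})\,|\{i\in\cO:t_{j(i)}\leq T\}|\\
&\leq p(1+\alpha)\sum_{T=1}^n(m_T-m_{T+1})T=p(1+\alpha)\sum_{T=1}^nm_T\leq p(1+\alpha)s(\cG).
\end{align*}
As $\kappa(1+\alpha)=2\kappa-1$, the stacked vector $\mb e=(\mb e_i)_{i\in\cO}$ satisfies $\|\mb e\|^2\leq p(2\kappa-1)s(\cG)$.

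\textbf{Conclusion:} In the submatrix of $\mb E$ with rows $\cO$ and columns $\cG$, label the rows of sensor $i$ by $j(i)$, and the columns of $g_\tau$ by $k(\tau)=|\{j:\tau_j\leq\tau\}|$. Then $\tau<\tau_{j(i)}$ holds exactly when $k(\tau)<j(i)$. Equation~\eqref{eq:chol} with $t=\tau_{j(i)}$ now reads $\tht_\cO=\mb e+\tilde{\mb E}\mb y_\cG$. By Lemma~\ref{le:trunc},
\[
\sqrt{\OPT}\leq\|\tht_\cO\|\leq\Big[\sqrt{p(2\kappa-1)}+\eta\Big(\frac{\log J}\pi+1.1\Big)\Big]\sqrt{s(\cG)} .
\]
Proposition~\ref{pr:p} follows from~\eqref{eq:J} and $\pi^{-1}\log2.5<0.3$. Taking $p=1$ and using $\sqrt{2\kappa-1}\leq1+2\eta$ gives the right inequality in~\eqref{eq:mat}, also for multichannel sensors.\qed

\section{Proof of the Converse in Theorem~\ref{th:mat}}\label{ap:low}
If $\Lambda<15$, the left-hand side of~\eqref{eq:mat} is less than one and there is nothing to prove. Assume $\Lambda\geq15$ and put $N=\lfloor\Lambda/15\rfloor\geq1$. The sensors are $g_1,\dots,g_K,o_1,\dots,o_K$, and at most one may be chosen from each pair $\{g_t,o_t\}$.

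\textbf{The gains:} Define a unit vector $\mb y$ with positive, strictly decreasing entries by
\[
y_t^2=\frac1{Z(t-1+1/\alpha)},\qquad Z=\sum_{t=1}^K\frac1{t-1+1/\alpha}\geq\log(1+\alpha K)=\alpha\Lambda .
\]
Then $y_t^2\leq1/\Lambda$ and $Zy_t^2\leq1$. Also $y_t/y_{t+1}=(1+Zy_t^2)^{1/2}\geq1+0.4Zy_t^2\geq1+6\alpha Ny_t^2$. For $k\leq t$, multiplying these inequalities gives
\begin{equation}\label{eq:decay}
y_k\geq y_t(1+6\alpha ND_{kt}),\qquad D_{kt}=\sum_{l=k}^{t-1}y_l^2 .
\end{equation}

\textbf{The coupling:} We compress a band-limited periodic Hilbert transform. Let $\phi(x)=2\sum_{m=1}^N\sin(2\pi mx)$. This function is odd, with $|\phi|\leq2N$ and $\int_0^1\phi^2=2N$. Its Fourier coefficients have modulus at most one, so convolution with $\phi$ is a contraction on $L^2(\mathbb R/\mathbb Z)$. It annihilates constants. Split $[0,1)$ into consecutive intervals $I_1,\dots,I_K$ of lengths $y_1^2,\dots,y_K^2$, and set
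\[
H_{tl}=\frac1{y_ty_l}\int_{I_t}\int_{I_l}\phi(x-x')\,dx'\,dx .
\]
The functions $f_t=\mb1_{I_t}/y_t$ are orthonormal and $\sum_ty_tf_t=1$. Hence $\mb H$ is skew-symmetric and
\begin{equation}\label{eq:H}
\|\mb H\|\leq1,\qquad \mb H\mb y=\mb0,\qquad |H_{tl}|\leq2Ny_ty_l,\qquad\sum_lH_{tl}^2\leq2Ny_t^2 .
\end{equation}
The last bound follows from Bessel's inequality and $\|\phi*f_t\|_{L^2}\leq\|\phi\|_{L^2}\|f_t\|_{L^1}$.

The integral of $\phi(x-x')$ over $0\leq x'<x<1$ equals $\int_0^1(1-u)\phi(u)\,du=\pi^{-1}\sum_{m=1}^N1/m$. The region in which $x$ and $x'$ lie in the same interval contributes at most $N\sum_ty_t^4\leq1/15$. Therefore
\begin{equation}\label{eq:tri}
\sum_{t=1}^K\sum_{l<t}y_tH_{tl}y_l\geq\frac{\log(N+1)}\pi-\frac1{15}\geq\frac{\log(\Lambda/15)}\pi-\frac1{15}\geq\frac{\log\Lambda}\pi-1 .
\end{equation}

\textbf{The instance:} Listing the sensors $g_t$ first, let
\[
\Sg=\begin{bmatrix}\sqrt\kappa\,\mb I&\kappa^{1/4}\eta\mb H^T\\ \kappa^{1/4}\eta\mb H&\mb I+\sqrt\kappa\,\eta(\mb I-\mb y\mb y^T)\end{bmatrix},\qquad
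\theta_{g_t}=\kappa^{1/4}y_t,\qquad\theta_{o_t}=y_t+\eta\sum_{l<t}H_{tl}y_l .
\]
The upper left block of $\Sg-\mb I$ is $\eta\mb I$. Its Schur complement is $\sqrt\kappa\,\eta(\mb I-\mb y\mb y^T-\mb H\mb H^T)$, which is positive semidefinite by~\eqref{eq:H}. Furthermore,
\[
\kappa\mb I-\Sg\succeq\eta\begin{bmatrix}\sqrt\kappa\,\mb I&-\kappa^{1/4}\mb H^T\\-\kappa^{1/4}\mb H&\mb I\end{bmatrix}\succeq0 .
\]
Thus $\mb I\preceq\Sg\preceq\kappa\mb I$.

\textbf{The greedy run:} Suppose that $g_1,\dots,g_{k-1}$ have been chosen. The available sensors are $g_t$ and $o_t$ for $t\geq k$. The gain of $g_t$ is $y_t^2$. By~\eqref{eq:H}, the conditional variance of $o_t$ is
\[
1+\sqrt\kappa\,\eta(1-y_t^2)-\eta^2\sum_{l<k}H_{tl}^2\geq1+\sqrt\kappa\,\eta\Big(1-\frac{2N+1}\Lambda\Big)\geq1+\frac45\eta(1+\eta)>\Big(1+\frac\eta3\Big)^2 .
\]
Its residual satisfies
\[
\Big|y_t+\eta\sum_{l=k}^{t-1}H_{tl}y_l\Big|\leq y_t(1+2\eta ND_{kt})\leq\Big(1+\frac\eta3\Big)y_t(1+6\alpha ND_{kt})\leq\Big(1+\frac\eta3\Big)y_k .
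\]
Here the second inequality uses $(1+\eta)\alpha\geq\eta$, and the third is~\eqref{eq:decay}. The gain of $o_t$ is thus strictly less than $y_k^2$, and $g_k$ is the unique greedy choice. By induction, $s(\cG)=\sum_ty_t^2=1$.

The set $\cO=\{o_1,\dots,o_K\}$ is admissible and $\mb y^T\Sg_\cO\mb y=1$. The Cauchy-Schwarz inequality and~\eqref{eq:tri} give
\[
\sqrt{\OPT}\geq\sqrt{s(\cO)}\geq\mb y^T\tht_\cO\geq1+\eta\Big(\frac{\log\Lambda}\pi-1\Big),
\]
which is the left inequality in~\eqref{eq:mat}.\qed

\section{Proof of Theorem~\ref{th:card}}\label{ap:card}
Scale the model so that $\lambda_{\min}=1$, and put $\mb S=\Sg-\mb I$. Then $0\preceq\mb S\preceq\alpha\Sg$. Let $\sigma=(1+\alpha\gamma/4)^{-1}$ and $r=\gamma\sigma^2\leq1$, and note that
\begin{equation}\label{eq:sig}
(1-\sigma)/r=\alpha/(4\sigma).
\end{equation}

\textbf{The relaxation:} We compare the greedy run with the convex relaxation of~\cite{CL}; see also~\cite{PWE}. For $\mb w\in[0,1]^M$, let
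\[
F(\mb w)=\max_{\mb x}\Big\{2\tht^T\mb x-\mb x^T\mb S\mb x-\sum_{i:w_i>0}\|\mb x_i\|^2/w_i\ :\ \mb x_i=\mb0\text{ if }w_i=0\Big\}.
\]
The function $F$ is nondecreasing in each $w_i$ and equals $s(\cA)$ at the indicator vector of $\cA$. It is concave, being a partial maximum of a jointly concave function. Let $\mb D$ be the diagonal matrix with $w_i$ on the coordinates of sensor $i$, and put $\zt=(\mb I+\mb S\mb D)^{-1}\tht$. The inverse exists because $\mb S\mb D$ has nonnegative eigenvalues. The maximizer $\mb x$ satisfies
\begin{equation}\label{eq:stat}
\mb x_i=w_i\zt_i,\qquad\tht=\zt+\mb S\mb x,\qquad F(\mb w)=\tht^T\mb x=\tht^T\mb D(\mb I+\mb S\mb D)^{-1}\tht .
\end{equation}
Differentiating the last expression gives $\partial F/\partial w_i=\|\zt_i\|^2$.

For real $T\geq0$, let $U(T)=\max\{F(\mb w):\mb w\in[0,1]^M,\ \sum_iw_i\leq T\}$. This function is continuous and nondecreasing, with $U(0)=0$ and $U(K)\geq\OPT$.

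\begin{lemma}\label{le:step}
If $s(\cA)<rU(T)$, then some $i\notin\cA$ has $s(i\,|\,\cA)\geq r(U(T+1)-U(T))$.
\end{lemma}
\begin{proof}
Choose $\mb w$ attaining $U(T)$ with $\sum_iw_i=\min\{T,M\}>0$. Take $\mb x$ and $\zt$ from~\eqref{eq:stat}, and put $\lambda=\min_{w_i>0}\|\zt_i\|^2$. If $w_j<1$, then $\|\zt_j\|^2\leq\lambda$, since otherwise moving some weight to $j$ would increase $F$. Thus $(\|\zt_i\|^2-\lambda)(w_i'-w_i)\leq0$ for all $i$ and all $\mb w'\in[0,1]^M$. Concavity gives $F(\mb w')\leq F(\mb w)+\lambda\sum_i(w_i'-w_i)$, and so
\begin{equation}\label{eq:super}
U(T+1)-U(T)\leq\lambda .
\end{equation}

Write $\ip{\mb a}{\mb b}=\mb a^T\Sg\mb b$, with associated norm $\|\cdot\|_\Sigma$. Let $\mb z$ equal $\Sg_\cA^{-1}\tht_\cA$ on $\cA$ and zero elsewhere, so that $\|\mb z\|_\Sigma^2=s(\cA)$. The vector
\[
\mb c=\tht-\Sg\mb z=\Sg(\mb x-\mb z)+\zt-\mb x
\]
vanishes on $\cA$, and its other blocks are the residuals $\mb c_i(\cA)$. Split $\mb x=\mb u+\mb v$, with $\mb u$ supported on $\cA$ and $\mb v$ supported outside $\cA$. Let $\mb a$ be the $\ip\cdot\cdot$-orthogonal projection of $\mb v$ onto the vectors supported on $\cA$. Then $\mb d=\mb u+\mb a-\mb z$ is the projection of $\mb x-\mb z$. Put
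\[
Y=\mb c^T\mb v=\mb c^T\mb x,\qquad P=\zt^T\mb v=\sum_{i\notin\cA}w_i\|\zt_i\|^2,\qquad N=-\ip{\mb d}{\mb a}.
\]
We claim that
\begin{align}
Y&>(1/r-1)\|\mb z\|_\Sigma^2-\ip{\mb z}{\mb d},\label{eq:i1}\\
Y&\geq P+(1/\alpha-1)\|\mb a\|_\Sigma^2-N,\label{eq:i2}\\
-\ip{\mb z}{\mb d}&\geq\|\mb d\|_\Sigma^2+N.\label{eq:i3}
\end{align}
Inequality~\eqref{eq:i1} follows from $Y=U(T)-\ip{\mb z}{\mb z+\mb d}$ and the hypothesis. For~\eqref{eq:i2}, expand $Y=P+\mb v^T\mb S\mb v+\ip{\mb d-\mb a}{\mb a}$. As $\mb v$ and $\mb a$ have disjoint supports,
\[
\|\mb a\|_\Sigma^2=\ip{\mb v}{\mb a}=\mb v^T\mb S\mb a\leq(\alpha\,\mb v^T\mb S\mb v)^{1/2}\|\mb a\|_\Sigma,
\]
so $\mb v^T\mb S\mb v\geq\|\mb a\|_\Sigma^2/\alpha$. For~\eqref{eq:i3}, use $0=\mb c^T\mb u=\ip{\mb d}{\mb u}+\sum_{i\in\cA}w_i(1-w_i)\|\zt_i\|^2\geq\ip{\mb d}{\mb u}$ and substitute $\mb u=\mb d+\mb z-\mb a$.

If $\mb v=\mb0$, then $Y=N=0$, which contradicts~\eqref{eq:i1} and~\eqref{eq:i3}. Hence $P>0$.

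We next show that $Y\geq\sigma P$. For $N\leq0$ this follows from~\eqref{eq:i2}. For $N>0$ we have $\mb d\neq\mb0$, and we set
\[
q=\frac{N}{N+\|\mb d\|_\Sigma^2},\qquad Q=\frac{(N+\|\mb d\|_\Sigma^2)^2}{\|\mb d\|_\Sigma^2}.
\]
Then $N+\|\mb d\|_\Sigma^2=(1-q)Q$ and $N=q(1-q)Q$. The Cauchy-Schwarz inequality gives $\|\mb a\|_\Sigma^2\geq q^2Q$ and, with~\eqref{eq:i3}, $\|\mb z\|_\Sigma^2\geq Q$. Now~\eqref{eq:i1}--\eqref{eq:i3} yield $Y\geq(1/r-q)Q$ and $Y-P\geq(q^2/\alpha-q)Q$. We add these with weights $1-\sigma$ and $\sigma$ and use~\eqref{eq:sig}:
\[
Y-\sigma P\geq\Big(\frac\alpha{4\sigma}-q+\frac{\sigma q^2}\alpha\Big)Q=\frac\sigma\alpha\Big(q-\frac\alpha{2\sigma}\Big)^2Q\geq0 .
\]

It follows that $\sum_{i\notin\cA}w_i\|\zt_i\|\|\mb c_i\|\geq\sigma\sum_{i\notin\cA}w_i\|\zt_i\|^2>0$. Some $i\notin\cA$ therefore has $w_i>0$ and $\|\mb c_i\|\geq\sigma\|\zt_i\|$. By~\eqref{eq:gain}, its gain is at least $\gamma\sigma^2\lambda=r\lambda$, and~\eqref{eq:super} completes the proof.
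\end{proof}

\textbf{The guarantee:} We show by induction that $s(\cG_t)\geq rU(t)$, the case $t=0$ being trivial. If $s(\cG_t)\geq rU(t+1)$, the induction step follows from monotonicity. Otherwise, let $T_0\in[t,t+1)$ be the largest number with $rU(T_0)=s(\cG_t)$. Lemma~\ref{le:step} applies to $\cG_t$ for every $T>T_0$. Letting $T\downarrow T_0$ gives $s(\cG_{t+1})\geq rU(T_0+1)\geq rU(t+1)$. The case $t=K$ proves~\eqref{eq:card}. Since $r$ increases with $\gamma$ on $(0,1]$ and $\alpha/\kappa=\chi$, the left inequality in~\eqref{eq:two} follows.

\textbf{A nearly matching instance:} Let $K\geq2$, $B=\alpha/(5\kappa^2)$, $A=\alpha-B$ and $b_0=\sqrt{A/K}$. Let $b_1,\dots,b_K\geq0$ be proportional to $K-1,\dots,1,0$, with $\sum_{t=1}^Kb_t^2=B$. Then $b_t^2\leq3B/K\leq b_0^2$. Take sensors $g_1,\dots,g_K,o_1,\dots,o_K$, and let $\mb f$ have entry $-b_t$ at $g_t$ and $b_0$ at each $o_t$. As $\|\mb f\|^2=\alpha$, the matrix $\Sg=\mb I-\mb f\mb f^T$ has condition number $\kappa$.

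Put $\nu=1+1/K$, $h_0=1$, and
\[
D_t=1-\sum_{\tau=1}^tb_\tau^2,\qquad h_t=h_{t-1}\Big(1-\frac{\nu b_0b_t}{D_t}\Big),\qquad m_t=\frac{1-h_t}{b_0}.
\]
We have $D_t\geq1-B\geq\max\{4/5,A\}$. Hence $\sum_{t=1}^K\nu b_0b_t/D_t\leq\frac{15}8\sqrt{AB}\leq\frac{15}8\chi/\sqrt5<\frac12$, and so $\frac12\leq h_t\leq h_{t-1}$. Define $\theta_{o_t}=1$ and $\theta_{g_t}=\nu h_{t-1}-b_tm_{t-1}$. The latter is nonnegative because $b_tm_{t-1}\leq1-h_{t-1}\leq\frac12$.

Induction gives $D_tm_t=\sum_{\tau=1}^tb_\tau\theta_{g_\tau}$. By the Sherman-Morrison formula, once $g_1,\dots,g_{t-1}$ are chosen, any other sensor $i$ has residual $\theta_i-f_im_{t-1}$ and conditional variance $1-f_i^2/D_{t-1}\in[1-1/K,1]$.

The residual of $g_t$ is then $\nu h_{t-1}$, and that of each $o_l$ is $h_{t-1}$. Since $\nu^2(1-1/K)>1$, the gain of $g_t$ exceeds that of each $o_l$. For $l>t$, the residual of $g_l$ lies in $[0,\nu h_{l-1}]$, where $h_{l-1}<h_{t-1}$, and its conditional variance is at least that of $g_t$. Thus $g_t$ is the unique greedy choice at step $t$, and
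\[
s(\cG)\leq\frac{\nu^2}{1-1/K}\sum_{t=0}^{K-1}h_t^2 .
\]

Let $\xi=\sqrt{3AB}$. From $A\geq4\alpha/5$ we get $\xi\geq\sqrt{12/25}\,\chi\geq0.69\chi$. Uniformly in $t$,
\[
h_t^2\leq\exp\Big(-2b_0\sum_{\tau=1}^tb_\tau\Big)=\exp\big(-\xi[1-(1-t/K)^2]+O(1/K)\big).
\]
Using $e^{-x}\leq1-x+x^2/2$ for $x\geq0$, we obtain
\[
\limsup_{K\to\infty}\frac{s(\cG)}K\leq\int_0^1e^{-0.69\chi(1-u^2)}\,du\leq1-0.46\chi+0.13\chi^2 .
\]
On the other hand, $\OPT\geq s(\{o_1,\dots,o_K\})=K/(1-A)=\kappa K/(1+\chi/5)$. For $0<\chi\leq1/4$ this gives
\begin{align*}
\kappa(1+\chi/4)\,r_{\rm card}(\kappa)&\leq(1+\chi/4)(1+\chi/5)(1-0.46\chi+0.13\chi^2)\\
&=1-0.01\chi-0.027\chi^2+0.0355\chi^3+0.0065\chi^4<1,
\end{align*}
which is the right inequality in~\eqref{eq:two}.\qed

\section{Proof of Proposition~\ref{pr:cov}}\label{ap:cov}
Inequality~\eqref{eq:trace} gives $\epsilon(q_h)\leq\rho_h\omega_h$. The marginal gain of a log-determinant is the logarithm of a conditional variance. Hence $\ell_h$ and $\bar\ell$ are submodular, and~\eqref{eq:angle} gives $\epsilon(-\ell_h)\leq-\log(1-\rho_h^2)$. The three bounds follow from these facts, Theorem~\ref{th:eps} and the subadditivity of $\epsilon(\cdot)$.

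For the greedy guarantee, write each $\Ps_h$ as a sum of $M$ positive semidefinite matrices of rank one. Then $q_0+q_1$ is a sum of $2M$ SNR functions, each with covariance $\Sg_0$ or $\Sg_1$. Rescale the mean and covariance in each term so that the smallest eigenvalue is one and the term is unchanged. The sum is then the SNR of a single model with $2M$ independent channels per sensor, whose covariance has its spectrum in $[1,\kappa]$.

This SNR equals $2(D_{\rm J}(\cA)+|\cA|)$, so it leads to the same greedy choices as $D_{\rm J}$. The divergence $D_{\rm J}$ is nondecreasing by the data processing inequality, and it is therefore maximized by a set $\cO\in\cI$ of size $K=|\cG|$. The multichannel guarantees of Appendices~\ref{ap:up} and~\ref{ap:card} give $D_{\rm J}(\cG)+K\geq r(D_{\rm J}(\cO)+K)$.\qed

\end{document}
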